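\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Averaging Criteria for Bernoulli-Switched\\ Linear Systems without Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

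\begin{abstract}
We consider a linear system $\dot x=A_{\sigma(t)}x$ whose mode is redrawn every $h$ units of time, independently and with fixed positive probabilities $\alpha_1,\dots,\alpha_N$. Dai proved that, if the modes generate a solvable Lie algebra, the system is almost surely exponentially stable exactly when $\bar A=\sum\alpha_iA_i$ is Hurwitz. He asked whether solvability can be dropped. We give a quantitative answer for every real matrix Lie algebra $\fg$. Let $d$ be the largest height of a restricted root of its Levi factor, with $d=0$ if that factor is compact. If $d=0$, the Lyapunov exponents are the real parts of the eigenvalues of $\bar A$. If $d\ge1$, they differ from these real parts by at most
\[
C\,h^{1/(2d+1)}
\]
for all modes in the unit ball of $\fg$, where $C$ depends only on $\fg$ and the probabilities. The power of $h$ is optimal for every such $\fg$. No irreducibility or spectral gap is assumed. The main tool is a lower bound for the top exponent of a Bernoulli product of invertible matrices in terms of two mean-square growth rates. We also prove a converse for individual families: if the whole Lyapunov spectrum agrees with the averaged one for all positive probabilities and all mode-dependent holding times, then the generated Lie algebra has compact Levi factor.
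\end{abstract}

\noindent\textbf{Key words.} Switched system, stabilizability, random switching, Lyapunov exponent, averaging, restricted root system

\smallskip
\noindent\textbf{AMS subject classifications.} 93E15, 37H15, 34C29, 93C30, 17B20

\section{Introduction}\label{sec1}
Let $\cA=(A_1,\dots,A_N)$, $N\ge2$, be a family of real $n\times n$ matrices, and let $\|\cdot\|$ denote the Euclidean norm and its operator norm. We study the switched control system
\begin{equation}\label{eq:control}
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}(x(t))u(t),\qquad x(0)\in\R^n,\ t>0,
\end{equation}
where the matrix functions $B_i$ are continuous and $\|B_i(x)\|\le b\|x\|$, together with its linear part
\begin{equation}\label{eq:linear}
\dot x(t)=A_{\sigma(t)}x(t).
\end{equation}
For a given signal and input, the system is called \emph{globally exponentially stable} if every solution satisfies $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|<0$.

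Throughout, $\alpha=(\alpha_1,\dots,\alpha_N)$ is a probability vector with positive entries, and $\iota_1,\iota_2,\dots$ are independent random indices with law $\alpha$. The \emph{Bernoulli signal with dwell time} $h>0$ is
\[
\sigma(t)=\iota_j\qquad\text{for }(j-1)h<t\le jh .
\]
Let $\Phi(t)$ be the principal matrix of \eqref{eq:linear}, with singular values $s_1(t)\ge\dots\ge s_n(t)$. By the Furstenberg--Kesten theorem \cite{FKe}, the Lyapunov exponents
\[
\lambda_k=\lambda_k(\cA,\alpha,h)=\lim_{t\to\infty}\frac1t\log s_k(t)
\]
exist and are constant almost surely. We compare them with the real parts $\mu_1\ge\dots\ge\mu_n$ of the eigenvalues of the average
\[
\bar A=\alpha_1A_1+\dots+\alpha_NA_N .
\]
We write $\mu_k(\bar A)$ when the matrix has to be named. Since
\begin{equation}\label{eq:scale}
\lambda_k(c\cA,\alpha,h)=c\,\lambda_k(\cA,\alpha,ch)\qquad(c>0),
\end{equation}
one may fix either the dwell time or the size of the modes. We call $\cA$ \emph{normalized} if $\|A_i\|\le1$ for all $i$.

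Dai \cite[Theorems 1.2 and 4.2]{Dai} showed that, when $\cA$ generates a solvable Lie algebra, $\lambda_1<0$ if and only if $\mu_1<0$. He also showed that this stability survives small inputs on a set of signals of probability close to one. His aim was stabilization at a low switching frequency, and by \eqref{eq:scale} his theorem allows every frequency. In \cite[Question 1.7]{Dai} he asked whether solvability is needed. Some restriction is to be expected: for Markovian signals there are planar systems that have a Hurwitz average and are unstable at intermediate switching rates \cite{LMR}. We therefore take the problem in the following form.

\begin{que}\label{que1}
\begin{enumerate}
\item[(1)] If the modes are normalized and lie in a given Lie algebra, how far can $\lambda_k$ be from $\mu_k$? How fast must one switch for the average to decide stability?
\item[(2)] For which individual families is averaging exact?
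\end{enumerate}
\end{que}

Both answers are expressed through one integer. Let $\fg\subset\R^{n\times n}$ be a real Lie algebra, with Levi decomposition $\fg=\fs\oplus\mathfrak r$, where $\fs$ is semisimple and $\mathfrak r$ is the radical. Every positive restricted root of $\fs$ is a sum of simple restricted roots, and the number of terms is its \emph{height}; see \cite[Chapter VI]{Knapp}. Put
\[
d(\fg)=\text{the largest height of a restricted root of }\fs .
\]
There are no restricted roots exactly when $\fs$ is compact or zero, and then we put $d(\fg)=0$. This includes the solvable case. Our main result is the following.

\begin{thm}\label{thm:main}
Let $\fg\subset\R^{n\times n}$ be a real Lie algebra, let $d=d(\fg)$, and let $\alpha$ be a positive probability vector.
\begin{enumerate}
\item[(1)] If $d=0$, then $\lambda_k=\mu_k$ for every family in $\fg$, every $h>0$ and every $k$.
\item[(2)] If $d\ge1$, there is a constant $C=C(\fg,\alpha)$ such that
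\[
|\lambda_k-\mu_k|\le C\,h^{1/(2d+1)}
\]
for every normalized family in $\fg$, every $h>0$ and every $k$.
\item[(3)] If $d\ge1$, there are $c>0$ and a normalized family in $\fg$ such that
\[
\lambda_1-\mu_1\ge c\,h^{1/(2d+1)}
\]
for all small $h$. If $\fg=\R^{n\times n}$ with $n\ge2$, then for each small $h$ there is also a normalized family with $\lambda_1-\mu_1\le-c\,h^{1/(2d+1)}$.
\end{enumerate}
\end{thm}

In terms of stabilizability this reads as follows.

\begin{cor}\label{cor:control}
Let $\fg$, $d$ and $\alpha$ be as in Theorem~\ref{thm:main}. There is $c_1>0$ with the following property. Let $\cA$ be a normalized family in $\fg$ and let $\gamma>0$. Assume that $d=0$ or that $h\le c_1\gamma^{2d+1}$.
\begin{enumerate}
\item[(1)] If $\mu_1\ge\gamma$, then $\lambda_1\ge\gamma/2$.
\item[(2)] If $\mu_1\le-\gamma$, then $\lambda_1\le-\gamma/2$. Moreover there is $\delta=\delta(\cA,\alpha,h,b)>0$ such that, almost surely, \eqref{eq:control} is globally exponentially stable for all measurable inputs with $\|u(t)\|\le\delta$.
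\end{enumerate}
If $d\ge1$ and $\fg$ contains the identity matrix $I$, the order $\gamma^{2d+1}$ is optimal: there is $c_2>0$ such that, for every small $\gamma$, some normalized family in $\fg$ has $\mu_1=-\gamma$ and $\lambda_1>0$ at $h=c_2\gamma^{2d+1}$.
\end{cor}

By \eqref{eq:scale}, Dai's question thus has a positive answer for all families in a Lie algebra $\fg\ni I$ if and only if $d(\fg)=0$. This leaves room for special families with $d\ge1$ for which averaging happens to be exact. The next theorem excludes them when each mode may be given its own holding time.

\begin{thm}\label{thm:rigid}
Let $\fg$ be the real Lie algebra generated by $\cA$. Then $d(\fg)=0$ if and only if
\begin{equation}\label{eq:exact}
\lambda_k\bigl((t_1A_1,\dots,t_NA_N),\alpha,1\bigr)=\mu_k\Bigl(\sum_i\alpha_it_iA_i\Bigr)
\end{equation}
for all $k$, all positive probability vectors $\alpha$ and all $t_1,\dots,t_N>0$.
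\end{thm}

\begin{remark}
For an irreducible reduced restricted root system, $d+1$ is the Coxeter number. Some values, with $n\ge2$ and $m>l\ge1$, are
\[
\begin{array}{c|cccc}
\fg&\mathfrak{gl}(n,\R)&\mathfrak{sp}(2l,\R)&\mathfrak{so}(m,l)&\mathfrak{su}(m,l)\\ \hline
2d+1&2n-1&4l-1&4l-1&4l+1
\end{array}
\]
The power does not depend on how $\fg$ is represented. For instance, it is $1/3$ whenever the Levi factor is $\mathfrak{sl}(2,\R)$, however large the state space is.
\end{remark}

\begin{remark}
For a single family, the proof also gives $\lambda_k-\mu_k=O(h^{1/(2m-1)})$ as $h\to0$, where $m$ is the size of the largest Jordan block of $\bar A$. See Corollary~\ref{cor:jordan}.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:rigid}, equality cannot be weakened to $\lambda_1\le\mu_1$. The matrices $A_1=e_1e_2^{\mathrm T}$ and $A_2=e_2e_1^{\mathrm T}$ generate $\mathfrak{sl}(2,\R)$, and $e^{t_iA_i}=I+t_iA_i$ has nonnegative entries. Jensen's inequality for the sum of the entries of a product gives $\lambda_1\le\log(1+\mu_1)<\mu_1$ for all $\alpha,t_1,t_2$.
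\end{remark}

Let us compare these statements with earlier work. The condition $d(\fg)=0$ is the one found by Agrachev and Liberzon \cite{AL} for stability under arbitrary switching. Statement (1) of Theorem~\ref{thm:main} is a direct combination of their idea with Dai's theorem, and is included for completeness. Their converse concerns suitably chosen generators of a Lie algebra, whereas Theorem~\ref{thm:rigid} concerns the given ones.

Fractional powers in small-noise asymptotics go back to work on band edges \cite{DG} and, most closely, to Pinsky and Wihstutz \cite{PW}. They treat a fixed nilpotent matrix perturbed by white noise, and the examples in statement (3) use their scaling. For Markovian signals the high-frequency limit of the top exponent is studied in \cite{CMMS}, and first-order corrections for Metzler systems with irreducible average are computed in \cite{MSS}. Those results concern one system at a time. To our knowledge, no two-sided estimate was available that is uniform over all families and covers the whole spectrum.

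The difficult half of statement (2) is the lower bound on $\lambda_1+\dots+\lambda_k$. Averaging on bounded time intervals shows that $\Phi(t)$ is close to $e^{t\bar A}$ with high probability, and this is not enough. In Kifer's example \cite{Kifer}, an arbitrarily rare quarter turn reduces the exponent of $\operatorname{diag}(2,1/2)$ to zero, and long runs of a single mode are rare large perturbations of this kind. The continuity theorem of Avila, Eskin and Viana \cite{AEV} does not give the bound either, because the matrices $e^{hA_i}$ tend to $I$ while their exponents are divided by $h$. We use instead a new inequality, Theorem~\ref{thm:ms}, whose constant is insensitive to how close the family is to being reducible.

This inequality is proved in Section~\ref{sec2}. Section~\ref{sec3} derives from it a perturbation theorem for averages that are close to normal matrices. Section~\ref{sec4} proves statements (1) and (2) of Theorem~\ref{thm:main}. Section~\ref{sec5} proves statement (3) and Corollary~\ref{cor:control}, and Section~\ref{sec6} proves Theorem~\ref{thm:rigid}. Our arguments leave two points open.

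\begin{que}
Can the constant in statement (2) of Theorem~\ref{thm:main} be chosen independently of $\alpha$? Does Theorem~\ref{thm:rigid} remain true if \eqref{eq:exact} is assumed only for $t_1=\dots=t_N$?
\end{que}

\section{Almost sure and mean-square exponents}\label{sec2}
In this section time is discrete. Let $g_1,\dots,g_N$ be invertible complex $n\times n$ matrices, put $p=\min_i\alpha_i$, and let
\[
L=\lim_{t\to\infty}\frac1t\,\EE\log\|g_{\iota_t}\cdots g_{\iota_1}\|
\]
be the top exponent. Write $M=\sum\alpha_ig_i$ and $G_i=g_i-M$. For $z\in\C$ define a linear operator on $\C^{n\times n}$ by
\[
\cT_zP=M^*PM+z\sum_i\alpha_iG_i^*PG_i ,
\]
and let $\rho(z)$ be its spectral radius. Note that $\cT_1P=\sum\alpha_ig_i^*Pg_i$. Thus $\rho(1)$ is the mean-square growth rate of the product. For $z\ge0$, $\rho(z)$ is the same rate after the variance of the noise has been multiplied by $z$.

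\begin{thm}\label{thm:ms}
Let $0<\kappa\le1$ be such that all eigenvalues of all $g_i$ have modulus at least $\kappa\rho(1)^{1/2}$. Put $R=5/\sqrt p$. Then
\[
\frac12\log\rho(1)-C\log\frac{\rho(2R)}{\rho(1)}\ \le\ L\ \le\ \frac12\log\rho(1),
\]
where $C=4e^2(3R)^{2n^2}\log\bigl(2\kappa^{-2n}p^{-n}\bigr)$.
\end{thm}

The upper bound is Jensen's inequality, since $\EE\|g_{\iota_t}\cdots g_{\iota_1}\|^2\le\tr\cT_1^tI$. The lower bound will follow from a reverse H\"older inequality for a martingale. Lemma~\ref{lem:hyper} is a version of Bonami's hypercontractive inequality \cite{Bonami}, and the final stopping-time argument is modelled on the theory of $A_\infty$ weights \cite{CF}. The uniformity comes from Lemma~\ref{lem:double}.

We write $P[x]=x^*Px$, and $P\ge0$ if $P$ is Hermitian and positive semidefinite. The operator $\cT_z^t$ is a polynomial in $z$ whose coefficients preserve the cone $\{P\ge0\}$. Hence
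\begin{equation}\label{eq:poscoef}
(\cT_z^tP)[x]\ \text{ is a polynomial in $z$ with nonnegative coefficients when }P\ge0 .
\end{equation}
The cone spans $\C^{n\times n}$, and the functionals $P\mapsto P[x]$ span the dual space. So \eqref{eq:poscoef} gives
\begin{equation}\label{eq:mono}
\rho(z)\le\rho(z')\qquad\text{whenever }|z|\le z' .
\end{equation}

After multiplying all $g_i$ by one constant we may assume that $\rho(1)=1$. By the Perron--Frobenius theorem for cones \cite[Chapter 1]{BP}, there is $Q\ge0$, $Q\ne0$, with
\begin{equation}\label{eq:Q}
\sum_i\alpha_ig_i^*Qg_i=Q .
\end{equation}
The form $Q$ may be degenerate or badly conditioned. None of the estimates below depends on its condition number.

\begin{lem}\label{lem:double}
If $\rho'>\rho(2R)$, then $\cT_R^tQ\le(3R)^{n^2}\rho'^{\,t}Q$ for all $t\ge0$.
\end{lem}

\begin{proof}
By \eqref{eq:mono} we have $\rho'>1$, and for $|z|\le2R$ we may define
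\[
W_z=(\rho'-1)(\rho'-\cT_z)^{-1}Q=(\rho'-1)\sum_{t\ge0}\rho'^{\,-t-1}\cT_z^tQ .
\]
Then $W_1=Q$. Fix $x$ and put $w(z)=W_z[x]$. By \eqref{eq:poscoef}, $w$ has nonnegative Taylor coefficients. Therefore $w(R)\ge w(1)$, and $|w(z)|\le w(1)$ for $|z|=1$.

By Cramer's rule $w=f/q$, where $q(z)=\det(\rho'-\cT_z)$ and $f,q$ are polynomials of degree at most $n^2$. Every root $\zeta$ of $q$ has $|\zeta|>2R$, so $|z-\zeta|\le3|R-\zeta|$ for $|z|=1$. The maximum principle for $z^{n^2}f(1/z)$ now yields
\[
|f(R)|\le R^{n^2}\max_{|z|=1}|f(z)|\le R^{n^2}w(1)\max_{|z|=1}|q(z)|\le(3R)^{n^2}w(1)\,|q(R)| .
\]
As $x$ was arbitrary, $Q\le W_R\le(3R)^{n^2}Q$. Finally $\cT_RW_R=\rho'W_R-(\rho'-1)Q\le\rho'W_R$. Hence $\cT_R^tQ\le\cT_R^tW_R\le\rho'^{\,t}W_R$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:hyper}
For all $P\ge0$, $x\in\C^n$ and $t\ge0$,
\[
\EE\,P[g_{\iota_t}\cdots g_{\iota_1}x]^2\le\bigl((\cT_R^tP)[x]\bigr)^2 .
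\]
\end{lem}

\begin{proof}
Let $t=1$. Put $u=P^{1/2}Mx$, $v=P^{1/2}G_{\iota_1}x$ and $s^2=\EE\|v\|^2$. Then $\EE v=0$ and $\|v\|^2\le s^2/p$. Consequently
\begin{align*}
\EE\|u+v\|^4&=\|u\|^4+2\|u\|^2s^2+\EE\bigl(2\operatorname{Re}\langle u,v\rangle+\|v\|^2\bigr)^2\\
&\le\|u\|^4+10\|u\|^2s^2+2s^4/p\ \le\ \bigl(\|u\|^2+Rs^2\bigr)^2 ,
\end{align*}
and $\|u\|^2+Rs^2=(\cT_RP)[x]$. For general $t$, condition on $\iota_1,\dots,\iota_{t-1}$, apply the case $t=1$, and continue by induction with $\cT_RP$ in place of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ms}]
We first bound the loss in one step. By \eqref{eq:Q}, $Q[g_ix]\le Q[x]/p$. So $\ker Q$ is invariant, and $g_i$ induces a map of norm at most $p^{-1/2}$ on the space $\C^n/\ker Q$ with the inner product $Q$. The eigenvalues of this map have modulus at least $\kappa$. Comparing its determinant with the product of its singular values, we get
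\begin{equation}\label{eq:onestep}
Q[g_ix]\ge\omega\,Q[x],\qquad\omega=\kappa^{2n}p^n .
\end{equation}

Take $\rho'>\rho(2R)$ and put $\vartheta=\log\rho'>0$. It suffices to prove that $L\ge-C\vartheta$. If $\vartheta>1$, this follows from \eqref{eq:onestep}, which gives $2L\ge\log\omega$. Assume that $\vartheta\le1$, and let $T=\lfloor1/\vartheta\rfloor\ge1/(2\vartheta)$.

For any $x$ with $Q[x]>0$, the process $Z_t=Q[g_{\iota_t}\cdots g_{\iota_1}x]$ is a positive martingale. Lemmas~\ref{lem:double} and~\ref{lem:hyper} give
\[
\EE Z_T^2\le C_0Z_0^2,\qquad C_0=e^2(3R)^{2n^2}.
\]
Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time $t>\tau_j$ with $Z_t\le Z_{\tau_j}/2$. By optional stopping and the Cauchy--Schwarz inequality,
\[
Z_0=\EE[Z_{\tau_1};\tau_1\le T]+\EE[Z_T;\tau_1>T]\le\tfrac12Z_0+Z_0\sqrt{C_0\,\PP(\tau_1>T)} .
\]
Thus $\PP(\tau_1>T)\ge1/(4C_0)$ for every initial vector with $Q[x]>0$. The strong Markov property gives $\PP(\tau_j\le T)\le(1-1/(4C_0))^j$. Hence $J=\max\{j:\tau_j\le T\}$ satisfies $\EE(J+1)\le4C_0$.

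By \eqref{eq:onestep}, $Z_{\tau_{j+1}}\ge\omega Z_{\tau_j}/2$ for $j<J$, and by definition $Z_T\ge Z_{\tau_J}/2$. Therefore
\[
\EE\log(Z_T/Z_0)\ge-\EE(J+1)\log(2/\omega)\ge-C .
\]
This holds for every initial vector with $Q[x]>0$, so $\EE\log Z_{jT}\ge\log Z_0-jC$ for all $j$. Since $Z_t\le\|Q\|\,\|x\|^2\|g_{\iota_t}\cdots g_{\iota_1}\|^2$, we conclude that $L\ge-C/(2T)\ge-C\vartheta$.
\end{proof}

\section{Averaging near a normal matrix}\label{sec3}
We return to continuous time and allow complex modes; the definitions of $\lambda_k$ and $\mu_k$ are unchanged. The following analogue of the Bauer--Fike theorem \cite{BF} says that random switching moves the spectrum only to second order in the fluctuations.

\begin{thm}\label{thm:BF}
Let $A_1,\dots,A_N\in\C^{n\times n}$ satisfy $h\|A_i\|\le1$, and let $D$ be any normal matrix. Then, for every $k$,
\[
|\lambda_k-\mu_k|\le C\Bigl(\|\bar A-D\|+h\max_i\|A_i-\bar A\|^2\Bigr),
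\]
where $C$ depends only on $n$ and $p=\min_i\alpha_i$.
\end{thm}

\begin{proof}
By \eqref{eq:scale} we may take $h=1$. Put $a=\max_i\|A_i-\bar A\|$ and $\eta=\|\bar A-D\|+a^2$. Since $|\lambda_k|,|\mu_k|\le1$, we may assume that $\eta$ is smaller than a constant depending on $n$. In particular $\|D\|\le2$. The constants implied by $O(\cdot)$ below depend only on $n$.

Write $r(\cdot)$ for the spectral radius. If $U$ is a normal $m\times m$ matrix, then
\begin{equation}\label{eq:BF}
|r(U')-r(U)|\le2m\|U'-U\|\qquad\text{for all }U' .
\end{equation}
Indeed, along the segment from $U$ to $U'$ the eigenvalues move continuously inside the union of the closed discs of radius $\|U'-U\|$ around the eigenvalues of $U$.

Fix $k$ and apply Section~\ref{sec2} to the exterior powers $g_i=\wedge^ke^{A_i}$. Their top exponent is $L=\lambda_1+\dots+\lambda_k$. Put $m_k=\mu_1+\dots+\mu_k$, so that $r(\wedge^ke^{\bar A})=e^{m_k}$. The matrix $U=\wedge^ke^D$ is normal. Expand the map $X\mapsto\wedge^ke^X$ at $\bar A$. The linear terms have mean zero, so
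\[
M=\wedge^ke^{\bar A}+O(a^2),\qquad\wedge^ke^{\bar A}=U+O(\eta),\qquad G_i=O(a).
\]
By \eqref{eq:BF} and $\|U\|=r(U)$, both $r(M)$ and $\|M\|$ are equal to $e^{m_k}+O(\eta)$. For $z\ge0$ we have
\[
r(M)^2=\rho(0)\le\rho(z)\le\|M\|^2+z\max_i\|G_i\|^2 ,
\]
and hence $\frac12\log\rho(z)=m_k+O((1+z)\eta)$.

The eigenvalues of $g_i$ have modulus at least $e^{-n}$, and $\rho(1)\le e^{2n}$. So Theorem~\ref{thm:ms} applies in dimension $\binom nk$ with $\kappa=e^{-2n}$, and gives $|L-m_k|\le C\eta$. Subtracting the estimates for $k$ and $k-1$ completes the proof.
\end{proof}

Both $\lambda_k$ and $\mu_k$ are invariant under simultaneous conjugation of the modes. We may therefore apply Theorem~\ref{thm:BF} in a basis that depends on $h$.

\begin{cor}\label{cor:jordan}
Fix $\cA$ and $\alpha$, and let $m$ be the size of the largest Jordan block of $\bar A$. Then $\lambda_k-\mu_k=O(h^{1/(2m-1)})$ as $h\to0$, for every $k$.
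\end{cor}

\begin{proof}
Put $\bar A$ in Jordan form and multiply the basis vectors of each block by $1,\eps,\eps^2,\dots$. Then $\bar A$ is within $\eps$ of a diagonal matrix, and $\|A_i\|=O(\eps^{1-m})$. Take $\eps=h^{1/(2m-1)}$.
\end{proof}

\section{Averaging in an arbitrary Lie algebra}\label{sec4}
Here we prove statements (1) and (2) of Theorem~\ref{thm:main}. The change of basis will be made inside the group of the Levi factor, where its cost is measured by the heights of the roots.

\subsection{Preliminaries}\label{sec4.1}
The top exponent of a Bernoulli product of invertible block triangular matrices is the largest of the top exponents of the diagonal blocks \cite{FKi,Hennion}. Applying this to exterior powers gives the following fact.

\begin{lem}\label{lem:block}
If the modes are simultaneously block triangular, then replacing them by their block diagonal parts changes neither the $\lambda_k$ nor the $\mu_k$.
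\end{lem}

We use the following standard structure theory; see \cite[Chapters VI and VII]{Knapp}. Let $\theta$ be a Cartan involution of $\fs$, with decomposition $\fs=\mathfrak k\oplus\mathfrak p$, and let $\mathsf B$ be the Killing form. We give $\fs$ the inner product $\langle X,Y\rangle=-\mathsf B(X,\theta Y)$. Let $\fa$ be a maximal abelian subspace of $\mathfrak p$. Its joint eigenspaces $\fs_\beta$ are mutually orthogonal, and the nonzero $\beta$ that occur are the restricted roots. The simple roots $\beta_1,\dots,\beta_l$ form a basis of $\fa^*$. Every inner automorphism of $\fs$ can be written as
\begin{equation}\label{eq:KAK}
k'e^{-\ad H}k,\qquad H\in\fa,\quad\beta_j(H)\ge0\ \text{ for all }j,
\end{equation}
where $k,k'$ are inner automorphisms that are isometric and commute with $\theta$. Regular elements are dense in $\fs$, and each of them is carried by an inner automorphism into a $\theta$-stable Cartan subalgebra.

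Choose a composition series of the $\fg$-module $\C^n$, and let $\pi$ be the direct sum of its irreducible factors. By Lie's theorem the radical $\mathfrak r$ acts on each factor by scalars \cite[Chapter I, \S\S5--6]{Bourbaki}. By the unitary trick, each factor has a Hermitian inner product for which
\begin{equation}\label{eq:adjoint}
\pi(X)^*=-\pi(\theta X)\qquad(X\in\fs).
\end{equation}
We declare distinct factors orthogonal. By Lemma~\ref{lem:block}, we may replace $A_i$ by $\pi(A_i)$.

\begin{proof}[Proof of statement (1) of Theorem~\ref{thm:main}]
Here $\theta$ is the identity. On each factor $\pi(A_i)$ is therefore a scalar $c_i$ plus a skew-Hermitian matrix, and $e^{h\pi(A_i)}$ is $e^{hc_i}$ times a unitary matrix. All exponents on that factor equal $\sum\alpha_i\operatorname{Re}c_i$. This is also the real part of every eigenvalue of $\pi(\bar A)$ on the factor.
\end{proof}

\subsection{An almost normal form}
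Call $Z\in\fs$ \emph{normal} if $[Z,\theta Z]=0$. By \eqref{eq:adjoint}, $\pi(Z)$ is then a normal matrix.

\begin{lem}\label{lem:normal}
Let $d=d(\fg)\ge1$, $X\in\fs$ and $0<\eps\le1$. There are an inner automorphism $\varphi$ of $\fs$ and a normal element $Z$ such that
\[
\|\varphi\|\le\eps^{-d}\qquad\text{and}\qquad\|\varphi X-Z\|\le(2+\sqrt d)\,\eps\|X\| .
\]
\end{lem}

\begin{proof}
We prove this for regular $X$ with the constant $1+\sqrt d$. The general case follows by approximation, because of the bound on $\|\varphi\|$.

Elements of a $\theta$-stable Cartan subalgebra are normal, and the automorphism $k'$ in \eqref{eq:KAK} preserves normality. So $Z=e^{-\ad H}kX$ is normal for suitable $H$ and $k$. Write $H=H'+H''$, where
\[
\beta_j(H')=\min\{\beta_j(H),\log(1/\eps)\}\qquad(j=1,\dots,l),
\]
and put $\varphi=e^{-\ad H'}k$. Since $|\beta(H')|\le d\log(1/\eps)$ for every root $\beta$, we have $\|\varphi\|\le\eps^{-d}$. The root components of $Y=\varphi X$ and $Z$ are related by
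\begin{equation}\label{eq:YZ}
Z_\beta=e^{-\beta(H'')}Y_\beta .
\end{equation}

Split $Y=Y_++Y_0+Y_-$ and $Z=Z_++Z_0+Z_-$ according to the sign of $\beta(H'')$. If $\beta(H'')>0$, then $\beta$ is positive and involves a simple root with $\beta_j(H'')>0$. For that simple root $\beta_j(H')=\log(1/\eps)$, so $\beta(H')\ge\log(1/\eps)$. It follows that
\[
\|Z_+\|\le\|Y_+\|\le\eps\|X\| .
\]

To estimate $Z_-$, define $H_0\in\fa$ by $\beta_j(H_0)=1$ if $\beta_j(H'')>0$, and $\beta_j(H_0)=0$ otherwise. For every root, $\beta(H_0)$ is an integer of modulus at most $d$ with the same sign as $\beta(H'')$. Normality gives
\[
\sum_\beta\beta(H_0)\|Z_\beta\|^2=\langle[H_0,Z],Z\rangle=-\mathsf B(H_0,[Z,\theta Z])=0 .
\]
Hence $\|Z_-\|^2\le d\|Z_+\|^2$. By \eqref{eq:YZ} we have $Y_0=Z_0$, $\|Y_+-Z_+\|\le\|Y_+\|$ and $\|Y_--Z_-\|\le\|Z_-\|$. Thus $\|Y-Z\|\le(1+\sqrt d)\eps\|X\|$.
\end{proof}

\subsection{Proof of statement (2) of Theorem~\ref{thm:main}}
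Since $|\lambda_k|,|\mu_k|\le1$, it suffices to treat small $h$. The constants implied by $O(\cdot)$ depend only on $\fg$. Put $\eps=h^{1/(2d+1)}$ and write $\bar A=X+X'$ with $X\in\fs$ and $X'\in\mathfrak r$. Let $\varphi$ and $Z$ be given by Lemma~\ref{lem:normal}.

The automorphism $\varphi$ is a product of maps $e^{\ad Y}$ with $Y\in\fs$. Let $S$ be the corresponding product of the matrices $e^{\pi(Y)}$. Then $S$ commutes with $\pi(\mathfrak r)$, and $S\pi(Y)S^{-1}=\pi(\varphi Y)$ for all $Y\in\fs$. The matrix $D=\pi(Z)+\pi(X')$ is normal, because $\pi(X')$ is scalar on each factor. The modes $A_i'=S\pi(A_i)S^{-1}$ satisfy
\[
\|A_i'\|=O(\eps^{-d}),\qquad\Bigl\|\sum_i\alpha_iA_i'-D\Bigr\|=O(\eps).
\]
As $h\eps^{-d}=\eps^{d+1}$, we have $h\|A_i'\|\le1$ once $h$ is below a threshold depending only on $\fg$. Theorem~\ref{thm:BF} now gives
\[
|\lambda_k-\mu_k|\le C(\eps+h\eps^{-2d})=2C\,h^{1/(2d+1)},
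\]
with $C=C(\fg,\alpha)$. \qed

\section{Optimality and the critical dwell time}\label{sec5}
This section proves statement (3) of Theorem~\ref{thm:main} and Corollary~\ref{cor:control}. For a real matrix $X$ and a smooth function $f$ on a vector space or on its projective space, we write $(\partial_Xf)(x)=\frac{d}{dt}f(e^{tX}x)|_{t=0}$. We fix real numbers $\xi_1,\dots,\xi_N$ with
\[
\sum\alpha_i\xi_i=0,\qquad\sum\alpha_i\xi_i^2=1 .
\]

\subsection{An entropy inequality}
A probability measure $\nu$ on projective space is \emph{stationary} for $g_1,\dots,g_N$ if $\nu=\sum\alpha_ig_i\nu$. The next lemma is a form of the entropy inequality of Furstenberg and Ledrappier \cite{Furstenberg,Ledrappier}. An infinitesimal version is used for small-noise problems in \cite{BBP}. We include the short proof.

\begin{lem}\label{lem:entropy}
Let $g_1,\dots,g_N\in SL(m,\R)$ have top exponent $L$. There is a stationary measure $\nu$ on $\R\mathrm P^{m-1}$ such that, for every continuous real function $f$,
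\[
\sum_i\alpha_i\Bigl(\int(f\circ g_i-f)\,d\nu\Bigr)^2\le2mL\,\|f\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Let $\nu_0$ be the uniform measure, let $\nu_{t+1}=\sum\alpha_ig_i\nu_t$, and write $\mathsf H(\cdot|\cdot)$ for relative entropy. The projective action of $g_i$ has Jacobian $\|g_ix\|^{-m}$ at a unit vector $x$. Hence
\[
\mathsf H(g_i\nu_t|\nu_0)=\mathsf H(\nu_t|\nu_0)+m\int\log\|g_ix\|\,d\nu_t(x).
\]
We also have $\sum\alpha_i\mathsf H(g_i\nu_t|\nu_0)=\mathsf H(\nu_{t+1}|\nu_0)+\sum\alpha_i\mathsf H(g_i\nu_t|\nu_{t+1})$. Summing over $t$ and using $\mathsf H(\nu_T|\nu_0)\ge0$, we get
\[
\sum_{t<T}\sum_i\alpha_i\mathsf H(g_i\nu_t|\nu_{t+1})\le m\,\EE\log\|g_{\iota_T}\cdots g_{\iota_1}\| .
\]
Pinsker's inequality states that $(\int f\,d\nu'-\int f\,d\nu'')^2\le2\|f\|_\infty^2\mathsf H(\nu'|\nu'')$. Apply it to each term, divide by $T$, and use the convexity of the square. Any weak limit point $\nu$ of $T^{-1}\sum_{t<T}\nu_t$ then has the required properties.
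\end{proof}

\subsection{Proof of statement (3) of Theorem~\ref{thm:main}}
\emph{Choice of the modes.} Define $H\in\fa$ by $\beta_j(H)=2$ for all $j$. Choose nonzero $E_j\in\fs_{\beta_j}$ and put $E=\sum E_j$. The elements $[E_j,\theta E_j]$ are nonzero multiples of the simple coroots, so they form a basis of $\fa$. Also $[E_j,\theta E_k]=0$ for $j\ne k$. Hence some $F=\sum c_j\theta E_j$ makes $(H,E,F)$ an $\mathfrak{sl}_2$-triple.

Let $\fs^{\pm}$ be the eigenspaces of $\ad H$ for the eigenvalues $\pm2d$. They are nonzero by the definition of $d$. By the representation theory of $\mathfrak{sl}_2$, the map $(\ad E)^{2d}$ is an isomorphism from $\fs^-$ onto $\fs^+$. The trace form of $\R^n$ is invariant and nondegenerate on $\fs$, so it pairs $\fs^-$ with $\fs^+$. Thus $(Y,Y')\mapsto\tr\bigl(Y\,(\ad E)^{2d}Y'\bigr)$ is a nondegenerate symmetric form on $\fs^-$. Choose $Y\in\fs^-$ with
\begin{equation}\label{eq:nonnil}
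\tr\bigl(Y\,(\ad E)^{2d}Y\bigr)\ne0,
\end{equation}
and put
\[
A_i=E+\xi_iY .
\]
The matrices $E$ and $Y$ are nilpotent, being eigenvectors of $\ad H$ with nonzero eigenvalues. Since $\bar A=E$, we have $\mu_1=0$. By \eqref{eq:scale}, normalizing the family affects only the constants.

\emph{Rescaling.} Put $\eps=h^{1/(2d+1)}$ and $\tau=h\eps$. Conjugation by $\exp(\frac12(\log\eps)H)$ sends $E$ to $\eps E$ and $Y$ to $\eps^{-d}Y$. It therefore sends $e^{hA_i}$ to
\[
g_i=\exp\bigl(\tau E+\sqrt\tau\,\xi_iY\bigr).
\]
By \eqref{eq:nonnil}, $E$ and $Y$ cannot be made strictly triangular simultaneously. So $\R^n$ has a subquotient $V$ of dimension $m\ge2$ on which the pair $E,Y$ acts irreducibly. On $V$ the matrices $g_i$ have determinant one. Let $L(\tau)\ge0$ be their top exponent on $V$. Then $\lambda_1\ge L(\tau)/h=\eps L(\tau)/\tau$, and it remains to show that
\[
\liminf_{\tau\to0}L(\tau)/\tau>0 .
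\]

\emph{Positivity.} Suppose that $L(\tau)/\tau\to0$ along a sequence $\tau\to0$. Let $\nu_\tau$ be given by Lemma~\ref{lem:entropy}, and pass to a subsequence along which $\nu_\tau\to\nu$ weakly. For a smooth function $f$ on the projective space of $V$,
\begin{equation}\label{eq:taylor}
f\circ g_i-f=\sqrt\tau\,\xi_i\partial_Yf+\tau\bigl(\partial_Ef+\tfrac12\xi_i^2\partial_Y^2f\bigr)+O(\tau^{3/2}).
\end{equation}
By the lemma, the $\nu_\tau$-integral of the left side is $o(\sqrt\tau)$. Hence $\int\partial_Yf\,d\nu=0$ for all smooth $f$, and in particular $\int\partial_Y^2f\,d\nu=0$. Next average \eqref{eq:taylor} over $i$ and use the stationarity of $\nu_\tau$. After division by $\tau$ this gives $\int\partial_Ef\,d\nu=0$.

So $\nu$ is invariant under the flows $e^{tE}$ and $e^{tY}$. Under the flow of a nilpotent matrix, every line converges to a line in the kernel of that matrix. Therefore $\nu$ is carried by lines in $\ker E\cap\ker Y$. This contradicts the irreducibility of $V$, and proves the first assertion of statement (3).

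\emph{Deviation downwards.} Let $\fg=\R^{n\times n}$, so that $d=n-1$. Let $E$ be the upper triangular nilpotent Jordan block, let $Y=e_ne_1^{\mathrm T}$, and let $\Delta=\operatorname{diag}(n,n-1,\dots,1)$. For a small $s>0$, to be fixed independently of $h$, take
\[
A_i=E+\eps\Delta+s\xi_iY .
\]
These modes are bounded uniformly for $h\le1$, and $\mu_1=n\eps$. A diagonal conjugation as above sends $e^{hA_i}$ to $g_i=\exp(\tau X+\sqrt\tau\,s\xi_iY)$, where $X=E+\Delta$.

Let $y_1,\dots,y_n$ be left eigenvectors of $X$ for the eigenvalues $n,\dots,1$, with $y_1(e_1)=1$. Then $y_j(e_1)=0$ for $j\ge2$, and $y_1(e_n)=1/(n-1)!$. For $\eta>0$ put
\[
\Psi=\tfrac12\log\bigl(y_1^2+\eta(y_2^2+\dots+y_n^2)\bigr).
\]
The derivatives of $\Psi$ along linear vector fields are smooth functions on projective space. We have $\partial_X\Psi\le n$, with equality only on the line $\R e_1$. Since $e^{tY}e_1=e_1+te_n$, the value $\partial_Y^2\Psi(e_1)$ tends to $-y_1(e_n)^2$ as $\eta\to0$. Fix $\eta$ so that this value is negative. By compactness, there are then $s,c>0$ such that
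\[
\partial_X\Psi+\tfrac12s^2\partial_Y^2\Psi\le n-2c\qquad\text{everywhere.}
\]
The expansion \eqref{eq:taylor}, with $X$ and $sY$ in place of $E$ and $Y$, gives $\sum\alpha_i\Psi(g_ix)\le\Psi(x)+(n-c)\tau$ for all $x\ne0$ and all small $\tau$. Iterate this inequality and integrate over the unit sphere. The spherical mean of $\Psi(gx)$ differs from $\log\|g\|$ by a bounded amount, so the top exponent of the $g_i$ is at most $(n-c)\tau$. Thus $\lambda_1\le\mu_1-c\eps$. Normalization by \eqref{eq:scale} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:control}}
The bounds on $\lambda_1$ follow from statements (1) and (2) of Theorem~\ref{thm:main}, with $c_1=(2C)^{-(2d+1)}$ when $d\ge1$.

Suppose that $\lambda_1<0$. Choose a multiple $T$ of $h$ with $\EE\log\|\Phi(T)\|<0$, and let $\Phi_j$ be the transition matrix of \eqref{eq:linear} from time $jT$ to time $(j+1)T$. These matrices are independent and identically distributed, and $\|\Phi_j\|\ge e^{-T}$. If $b\delta\le1$, Gronwall's inequality and variation of constants show that every solution of \eqref{eq:control} satisfies
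\[
\|x((j+1)T)\|\le\bigl(\|\Phi_j\|+b\delta Te^{2T}\bigr)\|x(jT)\|\le\|\Phi_j\|\bigl(1+b\delta Te^{3T}\bigr)\|x(jT)\| .
\]
Between these times $\|x(t)\|$ grows by a factor of at most $e^{2T}$. Choose $\delta$ so small that also $b\delta Te^{3T}<-\EE\log\|\Phi(T)\|$. The strong law of large numbers for $\log\|\Phi_j\|$ then gives exponential stability, on an event of probability one that does not depend on the input.

For the last assertion, take the family $E+\xi_iY$ constructed above, scaled so that its norms are at most $1/2$. It has $\mu_1=0$ and $\lambda_1\ge c\,h^{1/(2d+1)}$ for small $h$. Subtracting $\gamma I$ from every mode lowers both numbers by $\gamma$. Take $c_2=(2/c)^{2d+1}$. \qed

\section{Rigidity of exact averaging}\label{sec6}
It remains to prove Theorem~\ref{thm:rigid}. One implication is statement (1) of Theorem~\ref{thm:main}. For the other, assume \eqref{eq:exact}. By Lemma~\ref{lem:block} we may replace $\R^n$ by the direct sum $V=\bigoplus V_j$ of its real irreducible composition factors. The main step is the following.

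\begin{prop}\label{prop:nogap}
If \eqref{eq:exact} holds for all $k$, $\alpha$ and $t_1,\dots,t_N$, then for every $i$ and $j$ the eigenvalues of $A_i$ on $V_j$ all have the same real part.
\end{prop}

We let one mode occur with probability close to one and regard the others as rare impurities. Low-density expansions of this kind are familiar for random Schr\"odinger operators; see \cite{SB}. The first nontrivial coefficient is the logarithm of an infinite product of entire functions of the holding times, and \eqref{eq:exact} prevents these functions from having zeros.

\subsection{Reduction to a dominant eigenvector}
Suppose that Proposition~\ref{prop:nogap} fails, say for $A_1$ on $V_1$. Choose a real number that separates the real parts of two eigenvalues of $A_1$ on $V_1$, and is not the real part of any eigenvalue of $A_1$ on $V$. Let $V^+\subset V$ be the spectral subspace of $A_1$ for the eigenvalues to the right of this number. Put $k=\dim V^+$, and let $v$ span $\wedge^kV^+$. In the induced action on $\wedge^kV$, the vector $v$ belongs to a simple real eigenvalue of $A_1$, which exceeds the real parts of all the other eigenvalues.

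The $\fg$-module $\wedge^kV$ is completely reducible \cite[Chapter I, \S6, no.~5]{Bourbaki}. Since the eigenvalue is simple, $\wedge^kV=W\oplus W'$, where $W$ is irreducible and contains $v$. The subspace $V^+$ is not $\fg$-invariant, because $0\ne V^+\cap V_1\ne V_1$. Hence
\begin{equation}\label{eq:dimW}
q:=\dim W\ge2 .
\end{equation}

From now on $A_i$ denotes the action on $W$. Let $v^*$ be the left eigenvector of $A_1$ with $v^*v=1$. We subtract the scalar $v^*A_iv$ from each $A_i$. This shifts exponents and averaged eigenvalues by the same amount, and arranges that
\[
A_1v=0,\qquad v^*A_1=0,\qquad v^*A_iv=0\quad\text{for all }i .
\]
Put $g_i=e^{t_iA_i}$. For small $t_i>0$, $A_i$ is a polynomial in $g_i$, so the $g_i$ act irreducibly on $W$. We fix such a $t_1$ and regard $t=(t_2,\dots,t_N)$ as a variable. The letters $2,\dots,N$ are called \emph{impurities}, and each is given probability $\eps$.

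Let $L(\eps,t)$ be the top exponent of the $g_i$ on $W$. We claim that, for fixed positive $t$ and small $\eps$,
\begin{equation}\label{eq:Lavg}
L(\eps,t)=\sum_{m\ge1}P_m(t)\,\eps^m,\qquad\text{where the $P_m$ are polynomials.}
\end{equation}
Indeed, consider the modes before the subtraction of scalars. By \eqref{eq:exact}, their top exponent on $\wedge^kV$ is the dominant eigenvalue of $\sum\alpha_it_iA_i$. For small $\eps$ this is a perturbation of the simple dominant eigenvalue of $t_1A_1$. It is analytic in $\eps$, with coefficients polynomial in $t$. The top exponent on $W'$ is an infimum of continuous functions of $\alpha$, and so is upper semicontinuous. It is therefore strictly smaller for small $\eps$. So the top exponent is attained on $W$, which proves \eqref{eq:Lavg}.

Write $x=(v^*x)v+x'$ with $x'\in\ker v^*$. Choose a norm $|\cdot|$ on $\ker v^*$ in which $g_1$ has norm at most some $\vartheta\in(0,1)$, and put $|x|=\max\{|v^*x|,|x'|\}$. The \emph{slope} of $x$ is $|x'|/|v^*x|$. For a word $w=w_1\cdots w_\ell$ define
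\[
g_w=g_{w_1}\cdots g_{w_\ell},\qquad f_w(t)=v^*g_wv .
\]
Each $f_w$ is an entire function of exponential type on $\C^{N-1}$. It does not change when letters $1$ are added at either end of $w$. Moreover
\begin{equation}\label{eq:jet}
f_w(0)=1,\qquad\nabla f_w(0)=0 .
\end{equation}

\subsection{The low-density expansion}
Let $\mathcal W_m$ be the set of words that contain exactly $m$ impurities, and begin and end with an impurity.

\begin{lem}\label{lem:expansion}
Let $m\ge1$, and assume that $f_w\equiv1$ for all words with fewer than $m$ impurities. Then $\sum_{w\in\mathcal W_m}|f_w-1|$ converges locally uniformly on $\C^{N-1}$. For all sufficiently small positive $t_2,\dots,t_N$, the numbers $f_w(t)$, $w\in\mathcal W_m$, are positive, and
\[
L(\eps,t)=\eps^m\sum_{w\in\mathcal W_m}\log f_w(t)+o(\eps^m)\qquad(\eps\to0).
\]
\end{lem}

\begin{proof}
\emph{Convergence.} The set $\mathcal W_1$ is finite. For $m\ge2$, a word $w\in\mathcal W_m$ of length $\ell$ can be written as $w'1^jw''$, where $j\ge(\ell-m)/m$ and both $w'$ and $w''$ have fewer than $m$ impurities. We have $g_1^j=vv^*+O(\vartheta^j)$. The matrices $g_{w'}$ and $g_{w''}$ are bounded independently of $\ell$, locally uniformly in $t$. Hence
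\[
f_w=f_{w'}f_{w''}+O(\vartheta^j)=1+O(\vartheta^{\ell/m}).
\]
The number of such words of length $\ell$ grows polynomially in $\ell$, so the series converges.

\emph{Location of stationary measures.} Put $r=q+m+2$. Take $t$ so small that each impurity, applied to a vector $x$ of slope at most $1$, preserves the sign of $v^*x$ and raises the slope by at most $(1-\vartheta)/(2r)$. The letter $1$ multiplies the slope by at most $\vartheta$. This has two consequences.
\begin{enumerate}
\item[(a)] Starting from slope at most $\vartheta/2$, the slope stays at most $1/2$ until $r$ consecutive impurities have occurred.
\item[(b)] Starting from slope at most $1/2$, a word with at most $m$ impurities keeps the slope at most $1$ and preserves the sign of $v^*x$. In particular $f_w(t)>0$ for such a word.
\end{enumerate}

Fix $t$. By irreducibility, for each $x\ne0$ the vectors $g_wx$, with $w$ of length less than $q$, span $W$. By compactness, one of them has slope bounded by a constant independent of $x$. A fixed number of letters $1$ then reduces the slope to at most $\vartheta/2$. So there is $\ell_0$ such that, for small $\eps$ and any initial vector, slope at most $\vartheta/2$ is reached within $\ell_0$ steps with probability at least $\eps^q$.

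Let $\nu$ be any stationary measure, and run the chain from $\nu$ for $T=\lceil\eps^{-q-1}\rceil$ steps. Using (a), we obtain
\begin{equation}\label{eq:nuslope}
\nu\{\text{slope}>1/2\}\le(1-\eps^q)^{\lfloor T/\ell_0\rfloor}+T(N\eps)^r=O(\eps^{m+1}).
\end{equation}

\emph{Computation of the exponent.} By \cite{FKi} there is a stationary measure $\nu$ such that $L=\int\sum_i\alpha_i\log(|g_ix|/|x|)\,d\nu(x)$. Let $x$ have law $\nu$, let $w$ be a random word of length $\ell=\lceil\log^2\eps\rceil$, and let $a$ be a random letter, all independent. By stationarity,
\[
L=\EE\log\frac{|g_ag_wx|}{|g_wx|}.
\]
The integrand is bounded. By \eqref{eq:nuslope}, outside an event of probability $O((\ell\eps)^{m+1})=o(\eps^m)$, the vector $x$ has slope at most $1/2$ and the word $aw$ has at most $m$ impurities.

In that case (b) shows that the orbits of $x$ and of $v$ keep slope at most $1$, and in this region $|y|=|v^*y|$. In the affine chart $y\mapsto y'/v^*y$ of the region, the letter $1$ contracts distances by the factor $\vartheta$, and the impurities are Lipschitz maps. The points $g_wx$ and $g_wv$ are therefore at distance $O(\vartheta^{\ell-m})=o(\eps^m)$ in the chart. Hence
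\[
L=\EE\bigl[\log f_{aw}-\log f_w\,;\ aw\text{ has at most $m$ impurities}\bigr]+o(\eps^m).
\]
The difference of logarithms vanishes unless $a$ is an impurity and $aw$ has exactly $m$ impurities. In the remaining case it equals $\log f_{aw}$. Each such word $aw$ has the same probability $\eps^m\alpha_1^{\ell+1-m}=\eps^m(1+o(1))$. Deleting the final letters $1$ identifies these words with the words of $\mathcal W_m$ of length at most $\ell+1$. Since the series converges absolutely, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nogap}]
We show by induction on the number $m$ of impurities that $f_w\equiv1$ for all words. This is clear for $m=0$. Assume it for words with fewer than $m$ impurities. Lemma~\ref{lem:expansion} and \eqref{eq:Lavg} give
\[
\prod_{w\in\mathcal W_m}f_w(t)=e^{P_m(t)}
\]
on a nonempty open subset of $\R^{N-1}$. Both sides are entire, so the identity holds on $\C^{N-1}$. Consequently no factor $f_w$ has a zero. On each complex line through the origin, $f_w$ is then a zero-free entire function of exponential type. By Hadamard's theorem it is the exponential of an affine function, and \eqref{eq:jet} forces $f_w\equiv1$. This completes the induction.

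Now fix a small positive $t$. For every word $w$ and every $i$ we have $v^*g_w(g_iv-v)=f_{wi}-f_w=0$. By irreducibility, $g_iv=v$ for all $i$. So $W=\R v$, contrary to \eqref{eq:dimW}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
We return to the original modes on $V=\bigoplus V_j$. By Proposition~\ref{prop:nogap}, $A_i$ acts on $V_j$ as $c_{ij}I+K_{ij}$, where $c_{ij}\in\R$ and $K_{ij}$ has purely imaginary spectrum. Fix $\alpha$ and put $c_j=\sum_i\alpha_ic_{ij}$. For every dwell time $h$, the mean of the exponents on $V_j$ is $c_j$, because $\tr K_{ij}=0$. The norms $\|e^{\pm hK_{ij}}\|$ grow at most polynomially in $h$, so every exponent on $V_j$ tends to $c_j$ as $h\to\infty$.

By \eqref{eq:exact} with $t_1=\dots=t_N=h$ and by \eqref{eq:scale}, the spectrum on $V$ does not depend on $h$. Hence $\sum_k\lambda_k^2=\sum_jc_j^2\dim V_j$ for every $h$. By strict convexity of the square, all exponents on $V_j$ equal $c_j$ for every $h$. In other words, the matrices $e^{hK_{1j}},\dots,e^{hK_{Nj}}\in SL(V_j)$ have top exponent zero.

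Choose $h$ small and outside a countable set, so that $K_{ij}$ is a polynomial in $e^{lhK_{ij}}$ for every integer $l\ge1$. If these matrices permuted a finite nonempty collection of proper nonzero subspaces of $V_j$, each subspace would be invariant under a power of every $e^{hK_{ij}}$. It would then be invariant under every $K_{ij}$, which is impossible. So the group they generate is strongly irreducible. Furstenberg's theorem \cite{Furstenberg} says that the top exponent is positive if this group is also unbounded. The group is therefore bounded, and preserves an inner product on $V_j$.

Since $h$ is small, $hK_{ij}$ is the principal logarithm of an orthogonal matrix, and so is skew-symmetric. It follows that $\fs=[\fs,\fs]$ acts on $V$ by skew-symmetric matrices. This action is faithful, because its kernel is an ideal of $\fs$ consisting of strictly block triangular matrices. Thus $\fs$ is compact or zero, that is, $d(\fg)=0$. \qed

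\end{document}
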